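# One-shot Teaching of Language Models: Reaching the Target with One Text and One Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine teaching asks for the least data that brings a learner to a prescribed model. In its one-shot form, the teacher supplies one example and the learner takes one gradient step. The known construction treats linear learners and needs an example with freely chosen real coordinates. We show that for language models a string of tokens is enough. Let $V$ be the span of all gradients at the initial parameter, so that no step can leave $V$. For a general class of stable recurrent networks of any depth, and almost every initialization, every displacement in $V$ is realized to accuracy $\epsilon$ by one text of $O(\log(1/\epsilon))$ tokens. This order is optimal. For analytic models with bounded context, including transformers, all of $V$ is again reachable. The required length is then polynomial in $1/\epsilon$, with worst-case exponent exactly $\dim V$.

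## 1. Introduction

A machine teacher knows a target model and designs data from which a given learner will find it. The cost is measured in examples [2] or in iterations [3]. Zhang, Cao, Chang and Tsang [1] proposed to bring both costs down to one. Their learner is linear, and their example is a suitably scaled copy of the difference between the target and the initial parameter.

That construction needs a teacher who can synthesize real vectors. In the hierarchy of [1], a *combinable* teacher forms linear combinations and reaches every target in a linear span. A *naive* teacher uses only existing examples and succeeds only if the ideal one happens to be available. The teacher of a language model is naive in a strong sense. Tokens cannot be scaled or added, there are no labels to choose, and the learner is nonlinear.

We prove that the choice and order of tokens make up for these restrictions. The contributions are the following.

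- For stable recurrent learners with unbounded memory, one text and one step reach any target in the span of the gradients. A displacement $\eta y$, at learning rate $\eta$, is reached to accuracy $\eta\epsilon$ with $O(\|y\|+\log(1/\epsilon))$ tokens. Both terms are necessary (Theorem 9). All parameters are taught at once, including embeddings and recurrent weights.
- A rounding strategy finds a teaching text of length $O(\log^2(1/\epsilon))$ with polylogarithmically many operations (Proposition 10).
- Every analytic learner with bounded context is also one-shot teachable, but only at polynomial length (Theorem 11). The cost of precision thus depends on the learner's memory.

The results hold for almost every initialization. Their constants depend on the learner.

## 2. Related Works

### 2.1. Machine teaching and synthetic data

Iterative teaching obtains error $\epsilon$ in $O(\log(1/\epsilon))$ *updates* by synthesizing or rescaling examples [3], or by choosing real labels [4]. Dataset distillation [5] optimizes a small continuous dataset for one or a few updates.

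For text, Nguyen et al. [6] search for token sequences that match a given gradient. Their guarantees assume that the matching error is small. Thrush et al. [7] show experimentally that synthetic text can write a QR code into the weights of a language model, and they ask for the limits of such control. We know of no earlier theorem that identifies the updates one text can approximate, or the length it needs.

### 2.2. Sums along symbolic sequences

The gradient of a text is a sum along an orbit of a contracting system. Petkov and Stoyanov [10] showed that scalar sums of this kind hit exponentially small intervals, provided that a spectral estimate of Dolgopyat's type holds. Lemma 7 adapts Dolgopyat's method [8], developed for Cantor sets by Naud [9]. Lemma 8 is a simple variant of the deduction in [10]. The use of compact composition operators follows Ruelle [11], and the invariant cone in Lemma 6 is the usual ping-pong device.

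The main new steps are Lemmas 5 and 6. They derive the nondegeneracy that this method requires from the softmax output, in all parameter directions at once. They need neither conformality of the dynamics nor identifiability of the weights.

## 3. Preliminaries

### 3.1. Notations

The vocabulary has $q\ge2$ tokens, and $o$ is one fixed token. A text is a finite string $w$, of length $|w|$. A learner with parameter $\theta\in\mathbb R^P$ assigns a probability $p_\theta(a\mid u)>0$ to token $a$ after text $u$. At the initial parameter $\theta^0$, put

$$s(a\mid u)=\nabla_\theta\log p_\theta(a\mid u),\qquad G(w)=\sum_{t=1}^{|w|}s(w_t\mid w_1\cdots w_{t-1}).$$

Let $V$ be the span of all $G(w)$, and let $d=\dim V$. We exclude the trivial case $d=0$. The positive constants $c,C$ may depend on the learner and on $\theta^0$, and may change from line to line.

### 3.2. Teaching with one text

One gradient step on the loss $-\log p_\theta(w)$ gives $\theta^0+\eta G(w)$. For a target $\theta^*=\theta^0+\eta y$, define the *teaching length*

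$$L(y,\epsilon)=\min\{|w|:\ \|G(w)-y\|\le\epsilon\}.$$

The condition $y\in V$ is necessary even for a teacher who may give real weights to many texts. Locally, it only removes redundant parameters. Indeed, for an analytic learner, $d$ is maximal at almost every $\theta^0$. Choose $d$ log-probabilities with independent gradients. By the constant rank theorem they locally determine all the others, and they are local coordinates on $\theta^0+V$. So every model near $\theta^0$ has a representative in $\theta^0+V$.

### 3.3. Recurrent learners

Token $a$ has an embedding $e_a\in E$, and the remaining body weights are $\omega\in\Omega$. Both $E$ and $\Omega$ are open and connected. Reading $a$ updates the state $h\in\mathbb R^m$ to $F_a(h)=F(h,e_a,\omega)$. Predictions are

$$p_\theta(a\mid h)\propto\exp\big(U_a\cdot f(h,\omega)+\beta_a\big).$$

The maps $F,f$ are real-analytic, the head $(U,\beta)$ is free, and $\theta=(\omega,e,U,\beta)$. We write $F_u$ for the update by a text, so $F_{uv}=F_v\circ F_u$.

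A *context* is a left-infinite string $x$. Its state $h(x)$ is the limit obtained by reading longer and longer suffixes from the state $0$, which exists under (A1) below. Its feature is $f(x)=f(h(x),\omega)$. We identify a text $u$ with the context $\cdots oou$, so reading starts at $h_*=h(\cdots oo)$. Starting at $0$ is discussed after Theorem 9.

**Definition 1 (Recurrent learner).** We require three properties of the architecture.

- **(A1) Stability** (compare [12]). For each $\omega$ and compact $E'\subset E$, the maps $F(\cdot,e,\omega)$, $e\in E'$, send some compact convex $K\ni0$ into itself. The Jacobians of their $n$-fold compositions tend to zero uniformly on $K$.
- **(A2) Eventual invertibility.** For almost every $\theta^0$ there are $j\ge0$ and an analytic map $H$ with $H(F_o^{j+1}(h),\theta)=F_o^j(h)$ for $(h,\theta)$ near $(h_*,\theta^0)$.
- **(A3) Unbounded memory.** Any two distinct periodic contexts have different features for some choice of weights.

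Section 4.6 checks these properties for standard architectures.

We record some consequences of stability. Choose $r$ so that compositions of at least $r$ updates have Jacobian norm at most $1/4$ on $K$. Let $\mathcal D$ be the open $\delta$-neighborhood of $K$ in $\mathbb C^m$. Take $\delta$ small, and let $\theta$ range over a small complex ball about $\theta^0$. Then each $F_u$ with $r\le|u|<2r$, and hence each with $|u|\ge r$, is a holomorphic $\frac12$-contraction of $\mathcal D$ into the $\delta/2$-neighborhood of $K$.

It follows that $h(x)$ is analytic in $\theta$. The functions $\log p_\theta(a\mid F_u(h))$ are holomorphic and uniformly bounded, and their oscillation in $h$ decays exponentially in $|u|$. By Cauchy's estimate the scores are bounded, and for some $\lambda<1$,

$$\|s(a\mid x)-s(a\mid x')\|\le C\lambda^j\quad\text{if $x,x'$ share their last $j$ tokens.}\tag{1}$$

Put $\gamma=G(o)$. Summing (1) gives vectors $S(v)\in V$ such that, for all $j\ge0$,

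$$\|G(uo^jv)-G(uo^j)-G(v)\|\le C\lambda^j,\qquad \|G(vo^j)-(|v|+j)\gamma-S(v)\|\le C\lambda^j.\tag{2}$$

They satisfy $S(ov)=S(vo)=S(v)$ and $S(\emptyset)=0$.

Likewise, the limit

$$\Psi_v(h,\theta)=\lim_{j\to\infty}\big[\log p_\theta(vo^j\mid h)-\log p_\theta(o^{|v|+j}\mid h)\big]$$

is bounded and holomorphic. It satisfies $\Psi_{uv}=\Psi_u+\Psi_v\circ F_u$ and $\Psi_o=0$, and $S(v)$ is the total gradient of $\Psi_v(h_*,\theta)$. Hence the *interaction* of two texts is

$$J(u,v):=S(uv)-S(u)-S(v)=\nabla_\theta\big[\Psi_v(h(u),\theta)-\Psi_v(h_*,\theta)\big],\tag{3}$$

where the derivative also acts on the states.

### 3.4. Finite-state learners

**Definition 2 (Finite-state learner).** A learner is finite-state if $p_\theta(a\mid u)$ is analytic on a connected open parameter set and depends on $u$ only through the state of a fixed, strongly connected, finite deterministic automaton.

This includes every transformer with analytic components that reads a long text through a left-padded sliding window or in chunks of fixed size.

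## 4. One-shot Teaching

We first bring the gradient within a bounded distance of the target. We then show that a recurrent learner has interactions at every small scale, and use them to remove the remaining error. Finite-state learners and concrete architectures come last.

### 4.1. Coarse teaching

**Lemma 3.** For either type of learner and every nonzero $\xi\in V$, we have $\sup_w\xi\cdot G(w)=\infty$.

*Proof.* Sample an infinite text from the learner itself. Scores have conditional mean zero, so $\xi\cdot G(w_1\cdots w_t)$ is a martingale. If it were bounded above, it would converge almost surely, and its increments would tend to zero.

Some score has $\xi\cdot s(a\mid u)\ne0$. For a finite-state learner, this transition occurs infinitely often almost surely. For a recurrent learner, the string $o^jua$ occurs infinitely often, since probabilities are bounded below. For a fixed large $j$, (1) keeps the corresponding increments away from zero. Both cases give a contradiction. ∎

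**Lemma 4.** For a recurrent learner there are $R,C$ with the following property. Let $0<\epsilon\le\frac12$. Suppose that every point of some ball of radius $R$ in $V$ is within $\epsilon$ of some $S(v)$ with $|v|\le\ell$. Then for all $y\in V$ and $n\ge C(\|y\|+\ell+\log(1/\epsilon))$, some text of length $n$ has $\|G(w)-y\|\le2\epsilon$.

*Proof.* By (2), $\|G(uv)-G(u)-G(v)\|\le C_0$ for a constant $C_0$. Lemma 3 and compactness give finitely many texts, of length at most $\ell_0$, such that each unit $\xi\in V$ has $\xi\cdot G(v)\ge C_0+2$ for one of them.

Let $y'\in V$ and $n'\ge\ell_0\|y'\|$. Build a text $u$ while tracking the error $b=G(u)-|u|y'/n'$. At each stage append the text assigned to $-b/\|b\|$, or any of them if $b=0$. The error changes by a bounded vector whose component along $-b$ is at least $1$. The new error therefore satisfies

$$\|b'\|^2\le\|b\|^2-2\|b\|+C,$$

so the errors stay bounded. When fewer than $\ell_0$ positions remain, fill them arbitrarily. This gives $|u|=n'$ and $\|G(u)-y'\|\le R_0$ for a constant $R_0$.

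Set $R=R_0+C_0$. The center $y_0$ of the given ball has norm $O(\ell+1)$. Take $j=\lceil C\log(1/\epsilon)\rceil$, and construct $u$ for

$$y'=y-y_0-(2j+\ell)\gamma,\qquad n'=n-2j-\ell.$$

For $w=u\,o^j\,v\,o^{j+\ell-|v|}$, (2) shows that $G(w)$ is within $\epsilon$ of $G(uo^j)+(j+\ell)\gamma+S(v)$. The vector $y-G(uo^j)-(j+\ell)\gamma$ is within $R$ of $y_0$. Choose $v$ to approximate it. ∎

### 4.2. Memory in every direction

If some component of the gradient depended only on counts of short strings, it would take polynomially many values on texts of length $n$. We now show that a generic softmax head excludes this. Call a sequence *negligible* if it is $O(\rho^N)$ for every $\rho>0$.

In the next two lemmas, parameters are chosen outside null sets in this order: $(\omega,e_o)$, the other embeddings, the head. This suffices by Fubini's theorem, since the conclusions are Borel conditions on $\theta^0$.

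**Lemma 5.** For almost every $\theta^0$ and every nonzero $\xi\in V$, there are texts $u,v$ for which $\xi\cdot J(uo^N,v)$ is not negligible.

*Proof.* Suppose that all these sequences are negligible for some $\xi\in\mathbb R^P$. We show that $\xi\perp V$.

*Step 1: the interactions vanish exactly.* The points $\zeta_{u,N}=(h(uo^N),\partial_\xi h(uo^N))$ converge to a point $\zeta_*$, uniformly in $u$. By (3),

$$\xi\cdot J(uo^N,v)=g_v(\zeta_{u,N})$$

for a function $g_v$ holomorphic on $\mathcal D\times\mathbb C^m$. Differentiating (A2) along $\xi$ gives a holomorphic germ $\hat H$ fixing $\zeta_*$, with $\hat H(\zeta_{u,N+1})=\zeta_{u,N}$ for large $N$, uniformly in $u$.

Consider the germs $g$ at $\zeta_*$ for which $g(\zeta_{u,N})$ is negligible for every $u$. They form an ideal that is closed under composition with $\hat H$. The ring of holomorphic germs is Noetherian, so this ideal has a finite tuple of generators $\mathbf g$. Thus $\|\mathbf g\circ\hat H\|\le C\|\mathbf g\|$ near $\zeta_*$. For large $N$, uniformly in $u$, this gives

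$$\|\mathbf g(\zeta_{u,N})\|\le C^k\|\mathbf g(\zeta_{u,N+k})\|\longrightarrow0\qquad(k\to\infty).$$

Hence $g_v(\zeta_{u,N})=0$ for all $u$ once $N$ exceeds a threshold depending on $v$. The common zero set of any family of holomorphic functions on a domain is locally that of a finite subfamily [13, §5]. So one threshold $N_0$ serves all $v$:

$$\xi\cdot S(uo^Nv)=\xi\cdot S(u)+\xi\cdot S(v)\qquad(N\ge N_0).$$

Let $\Gamma(z)=\lim_kG(z^k)/k$. By (1), this is the sum of the scores over one period of $\cdots zzz$. The last identity and (2) give $\xi\cdot\Gamma(vo^N)=\xi\cdot S(v)+(|v|+N)\,\xi\cdot\gamma$. Therefore

$$\xi\cdot\big[\Gamma(vo^{N+1})-\Gamma(vo^N)-\Gamma(o)\big]=0.\tag{4}$$

We use (4) only when $v$ contains a token other than $o$ and $N\ge\max(N_0,|v|)$. The cyclic words $vo^N$ and $vo^{N+1}$ then each have a unique longest run of $o$, so neither is a proper power. Consequently the periodic contexts appearing in (4) are all distinct.

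*Step 2: the equations (4) force $\xi\perp V$.* By (A3) and analyticity, almost all body weights give distinct features to all distinct periodic contexts. Fix such weights. Fix also $N_0$, for which there are countably many choices.

Put $Y_a=e^{\beta_a}$. Let $\mathcal E$ be the integral domain of finite sums of terms $\pi(U)e^{\mu(U)}$, with $\pi$ a real polynomial and $\mu$ a real linear form. The equations (4) form a linear system over the fraction field of $\mathcal E[Y]$. Choose a basis of its solutions with entries in $\mathcal E[Y]$. Nonzero minors stay nonzero at almost every head. At such a head, this basis specializes to a basis of the numerical solutions. It therefore suffices to treat a solution $\xi\in\mathcal E[Y]^P$.

For a context $x$, put

$$l_a(x)=\xi\cdot\nabla_\theta\big(U_a\cdot f(x)+\beta_a\big),\qquad Z_x=\sum_aY_ae^{U_a\cdot f(x)},\qquad W_x=\sum_aY_ae^{U_a\cdot f(x)}l_a(x).$$

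Then $\xi\cdot s(a\mid x)=l_a(x)-W_x/Z_x$. The denominators in (4) are pairwise nonproportional linear forms in $Y$, because their features differ. Clearing denominators shows that $Z_x$ divides $W_x$ in $\operatorname{Frac}(\mathcal E)[Y]$ for every $x$ appearing in (4).

Expand

$$l_a(x)=\sum_{(\mu,\nu)}\pi_{a,\mu,\nu}(U)\,e^{\mu(U)}Y^\nu.$$

The polynomials depend on $x$. The finite set of pairs $(\mu,\nu)$ can be chosen to depend only on $\xi$, since the gradient of a logit is polynomial in $U$. Substitute $Y_a=t_ae^{-U_a\cdot f(x)}$, where the $t_a$ are nonzero reals with sum zero. Then $Z_x=0$, and so

$$\sum_{(\mu,\nu)}t^\nu\Big(\sum_at_a\pi_{a,\mu,\nu}(U)\Big)\exp\Big(\mu(U)-\sum_a\nu_aU_a\cdot f(x)\Big)=0.$$

Two distinct pairs $(\mu,\nu)$ give the same exponent for at most one value of $f(x)$. If $f(x)$ avoids these finitely many values, the exponentials are linearly independent over the polynomials. Each inner sum then vanishes for all admissible $t$, so $\pi_{a,\mu,\nu}$ does not depend on $a$. Neither does $l_a(x)$, and thus $\xi\cdot s(a\mid x)=0$ for all $a$.

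Apply this to $x_N=\cdots o^Nv\,o^Nv$. These contexts have distinct features, so the conclusion holds for all large $N$. By (1), $\xi\cdot s(a\mid v)=0$. The context $\cdots oo$ follows by taking $v=bo^j$ with $b\ne o$ and $j\to\infty$. Hence $\xi\perp V$. ∎

The next lemma turns this qualitative memory into interactions whose sizes pass through all scales with bounded ratios. Given texts $B_i$, $i\in I$, let $B_z$ be their concatenation along a word $z$ over $I$. Define

$$D(i,z,j)=S(B_{izj})-S(B_{iz})-S(B_{zj})+S(B_z),\qquad \Delta_\xi(z)=\max_{i,j\in I}|\xi\cdot D(i,z,j)|.$$

Put $\kappa=1/200$.

**Lemma 6.** For almost every $\theta^0$ there are finitely many texts $B_i$, with $B_0$ a power of $o$, such that for all $\xi\in V$ and all $z,i$,

$$c\|\xi\|\le\Delta_\xi(\emptyset)\le C\|\xi\|,\qquad c\,\Delta_\xi(z)\le\Delta_\xi(zi)\le\kappa\Delta_\xi(z),\qquad \Delta_\xi(iz)\le\kappa\Delta_\xi(z).\tag{5}$$

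*Proof. Step 1: a linear representation.* Here $u,v$ range over texts that are empty or have length at least $r$. Let $\mathcal B$ be the Banach space of bounded holomorphic functions on $\mathcal D$, modulo constants. Put $C_u\psi=\psi\circ F_u$.

Represent a function of $(h,\theta)$ by its value and its $\theta$-gradient at $\theta^0$, a pair $(\psi,\psi')\in\mathcal B^{1+P}$. Composition with $F_u$ acts on these pairs by

$$T_u(\psi,\psi')=\big(C_u\psi,\ C_u\psi'+((\partial_h\psi)\circ F_u)\,\partial_\theta F_u\big).$$

We have $T_{uv}=T_uT_v$. For nonempty $u$, the operator $T_u$ is compact by Montel's theorem. It is block triangular with diagonal blocks $C_u$. Put $A=T_{o^r}$. Contraction gives $C_{o^r}$, and hence $A$, spectral radius less than one.

Let $b_v\in\mathcal B^{1+P}$ represent $\Psi_v$. Define the bounded map $\alpha_u:\mathcal B^{1+P}\to\mathbb C^P$ by

$$\alpha_u\Psi=\nabla_\theta\big[\Psi(h(u),\theta)-\Psi(h_*,\theta)\big].$$

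Then

$$J(u,v)=\alpha_ub_v,\qquad T_ub_v=b_{uv}-b_u,\qquad \alpha_uT_v=\alpha_{uv}-\alpha_v.\tag{6}$$

Let $X$ be the closed span of the $b_v$, and $X'$ that of the $\alpha_u$. By (6), they are invariant under left and right multiplication by $T_u$, respectively.

For $\rho>0$ that is not the modulus of an eigenvalue, let $\Pi_\rho$ be the Riesz projection of $A$ for the eigenvalues of modulus greater than $\rho$. It has finite rank. It preserves $X$ and $X'$, because the resolvent set of $A$ is connected.

*Step 2: generically, every $\Pi_\rho T_u\Pi_\rho$ is invertible on the range of $\Pi_\rho$.* By triangularity, it suffices to prove this for $C_u$ and the corresponding projection $\Pi^0_\rho$ of $C_{o^r}$.

Fix $\omega$ and $e_o$. Let the other embeddings vary in a relatively compact connected open subset of $E$ containing $e_o$, and apply (A1) to its closure. Then $\Pi^0_\rho$ is fixed, and the determinant of $\Pi^0_\rho C_u\Pi^0_\rho$ on its range is analytic in these embeddings. When they all equal $e_o$, the operator $C_u$ commutes with $\Pi_\rho^0$ and $C_u^r=C_{o^r}^{|u|}$. The determinant is nonzero there, and hence almost everywhere.

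There are countably many $u$ and countably many distinct projections. Countably many subsets of $E$ and values of $\delta$ also suffice. This proves the claim.

*Step 3: choosing the texts.* The subspaces

$$V_\rho=\{\xi\in V:\ \xi\cdot\alpha_u\Pi_\rho X=0\text{ for all }u\}$$

shrink as $\rho$ decreases. For $\xi\in V_\rho$,

$$\xi\cdot J(uo^{rN},v)=\xi\cdot\alpha_u(1-\Pi_\rho)A^Nb_v=O(\rho^N).$$

Replacing $(u,v)$ by $(o^ruo^j,vo^r)$ covers arbitrary texts and gaps. Lemma 5 therefore gives $\bigcap_\rho V_\rho=0$, so some $V_\rho$ is zero. Fix this $\rho$ and write $\Pi=\Pi_\rho$.

Choose finitely many $u_i$, including $u_0=\emptyset$, and abbreviate $\alpha_{u_i},b_{u_i},T_{u_i}$ to $\alpha_i,b_i,T_i$. By finite dimensionality we can arrange that

- the $\Pi b_i$ span $\Pi X$, and the $\alpha_i\Pi$ span $X'\Pi$;
- $\max_{i,j}|\xi\cdot\alpha_i\Pi b_j|\ge c\|\xi\|$ for all $\xi\in V$.

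Set $B_i=u_io^{rN}$, with $N$ still to be chosen. By (6),

$$D(i,z_1\cdots z_k,j)=\alpha_iA^NT_{z_1}A^N\cdots T_{z_k}A^Nb_j.\tag{7}$$

*Step 4: an invariant cone.* Call a bounded linear map $\varphi:X\to\mathbb C^I$ *good* if $\|\varphi(1-\Pi)\|\le\tau\|\varphi\Pi\|$. Fix $\tau$ small. The spanning property and Step 2 then give, for every good $\varphi$,

$$c\|\varphi\|\le\max_j\|\varphi b_j\|_\infty\le C\|\varphi\|,\qquad \|\varphi T_i\Pi\|\ge c\|\varphi\|.\tag{8}$$

For arbitrary $\varphi$, the choice of $\Pi$ gives

$$\|\varphi A^N\Pi\|\ge c\rho^N\|\varphi\Pi\|,\qquad \|\varphi A^N(1-\Pi)\|\le o(\rho^N)\|\varphi\|.$$

All constants here are independent of $N$. Two conclusions follow for large $N$. First, $(\xi\cdot\alpha_iA^N)_{i\in I}$ is good for every $\xi\in V$, with norm at least $c\rho^N\|\xi\|$. Second, $\varphi\mapsto\varphi T_iA^N$ preserves goodness, and multiplies the norm of a good map by a factor between $c\rho^N$ and $C\|A^N\|$.

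Since $\|A^N\|\to0$, (7) and (8) prove the first two assertions of (5) for every sufficiently large fixed $N$. For the third, read (7) from right to left. Repeat this step on $X'$, with the operators acting on the right, the $\alpha_i$ as spanning vectors, and the initial map $\alpha\mapsto(\xi\cdot\alpha A^Nb_j)_{j\in I}$. ∎

### 4.3. Fine teaching

Using one interaction for each digit of the target costs $\log^2(1/\epsilon)$ tokens, since the $k$-th digit needs a gap of order $k$. A random word contains interactions at all scales at once. We exploit this through its Fourier transform. Write $\chi(t)=\exp(\sqrt{-1}\,t)$.

**Lemma 7.** Assume (5), and let $z$ be uniform on $I^n$. For all $\xi\in V$,

$$\big|\mathbb E\,\chi(\xi\cdot S(B_z))\big|\le C(1+\|\xi\|)^C\exp\big(-cn\min(1,\|\xi\|^2)\big).$$

*Proof.* Fix $\xi\neq0$. Put $Q=|I|$, $\sigma(z)=\xi\cdot S(B_z)$ and $\Delta=\Delta_\xi$. For distinct $x,x'\in I^{\mathbb N}$, let $\Delta(x,x')$ be the value of $\Delta$ at their longest common prefix. Let $[z]$ be the set of sequences beginning with $z$. Define

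$$\psi_i(x)=\lim_k\big[\sigma(ix_1\cdots x_k)-\sigma(x_1\cdots x_k)\big].$$

Then $\psi_0=0$, and telescoping with (5) gives

$$|\psi_i(x)-\sigma(iz)+\sigma(z)|\le\frac{\Delta(z)}{1-\kappa}\qquad(x\in[z]).\tag{9}$$

In particular $|\psi_i(x)-\psi_i(x')|\le3\Delta(x,x')$. Let $\mathcal Lg(x)=\mathbb E_i\,\chi(\psi_i(x))g(ix)$, with $i$ uniform on $I$. The expectation in the lemma equals $(\mathcal L^n1)(000\cdots)$.

Call $[z]$ a *cell* if $\Delta(z)\le1$ and no proper prefix of $z$ has this property. The cells partition $I^{\mathbb N}$. By (5), each has

$$|z|\le C\log(2+\|\xi\|),\qquad \Delta(z)\ge\Delta_0:=c\min(1,\|\xi\|).$$

Call a pair $(g,M)$ *admissible* if $M>0$, $|g|\le M$, and for $x,x'$ in one cell,

$$M(x')\le e^{\Delta(x,x')}M(x),\qquad |g(x)-g(x')|\le4\Delta(x,x')M(x).$$

Given such a pair, put $\bar M(x)=(\mathbb E_iM(ix)^2)^{1/2}$. Then $|\mathcal Lg|\le\bar M$. Since $\Delta(ix,ix')\le\kappa\Delta(x,x')$, within a cell we have

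$$\bar M(x')\le e^{\kappa\Delta(x,x')}\bar M(x),\qquad |\mathcal Lg(x)-\mathcal Lg(x')|\le(3+4\kappa)\Delta(x,x')\bar M(x).\tag{10}$$

Set $t=\Delta_0/100$ and $\tau=t^2/(2Q)$. Call $x$ *bad* if $|\mathcal Lg(x)|>e^{-\tau}\bar M(x)$. We claim that each cell $[z]$ has a child $[zj]$ with no bad point.

At a bad point $x$, the numbers $X_i=\chi(\psi_i(x))g(ix)$ satisfy

$$\mathbb E_i\big[|X_i-\mathcal Lg(x)|^2+M(ix)^2-|X_i|^2\big]=\bar M(x)^2-|\mathcal Lg(x)|^2\le2\tau\bar M(x)^2.$$

Since $|X_i|\le M(ix)$, it follows that for every $i$,

$$|X_i-\mathcal Lg(x)|\le t\bar M(x),\qquad |X_i|\ge\tfrac12\bar M(x),\qquad M(ix)\le2\bar M(x).$$

Choose $i,j$ attaining $\Delta(z)$, and suppose that $x\in[zj]$ and $x'\in[z0]$ are both bad. Applying (9) to $zj$ and $z0$ shows that $|\psi_i(x)-\psi_i(x')|$ lies between $0.98\Delta(z)$ and $1.02\Delta(z)$. Hence

$$|\chi(\psi_i(x))-\chi(\psi_i(x'))|\,|g(ix)|\ge\tfrac14\Delta(z)\bar M(x).$$

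On the other hand, $|X_i-X_0|$ is at most $2t\bar M(x)$ at $x$ and at most $4t\bar M(x)$ at $x'$. Also $|g(kx)-g(kx')|\le8\kappa\Delta(z)\bar M(x)$ for $k=0,i$. Since $\psi_0=0$, the triangle inequality bounds the same quantity by

$$(6t+16\kappa\Delta(z))\bar M(x)\le0.14\,\Delta(z)\bar M(x).$$

This contradiction proves the claim.

Let $M'=e^{-\tau}\bar M$ on one such child of each cell, and $M'=\bar M$ elsewhere. Points in different children of a cell have $\Delta(x,x')\ge\Delta_0\ge2\tau$. So (10) shows that $(\mathcal Lg,M')$ is admissible.

For the uniform product measure, $\int\bar M^2=\int M^2$. By (10), the chosen child carries at least a fraction $1/(2Q)$ of the integral of $\bar M^2$ over its cell. Therefore

$$\int M'^2\le\Big(1-\frac{\tau}{2Q}\Big)\int M^2.$$

Start from $(1,1)$ and iterate $n$ times, obtaining a majorant $M_n$. If $[z]$ is the cell of $000\cdots$, admissibility gives $M_n(000\cdots)^2\le e^2Q^{|z|}\int M_n^2$. The bounds on $|z|$ and $\Delta_0$ finish the proof. ∎

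**Lemma 8.** Assume (5). For every $R$ there is $c_1>0$ such that, for all large $n$, the set $\{S(B_z):z\in I^n\}$ comes within $e^{-c_1n}$ of every point of some ball of radius $R$ in $V$.

*Proof.* Put $\epsilon=e^{-c_1n}$. Convolve the law of $S(B_z)$ with a smooth probability density rescaled to the ball of radius $\epsilon$ in $V$. The resulting density $g$ is supported in a ball of radius $Cn$. Its maximum $g(y_0)$ is therefore at least $cn^{-d}$.

Obtain $g_1$ by multiplying $\hat g(\xi)$ by $\phi(\xi/\tau)$. Here $\phi$ is a fixed smooth cutoff equal to $1$ on the unit ball, and $0<\tau\le1$. Young's inequality gives $\|\nabla g_1\|_\infty\le C\tau g(y_0)$. Fourier inversion and Lemma 7 give

$$\|g-g_1\|_\infty\le C\epsilon^{-C}e^{-c\tau^2n}.$$

Choose $\tau$ with $C\tau R\le\frac12$. Then choose $c_1$ so that the last bound decays exponentially. For large $n$, on the ball of radius $R$ about $y_0$,

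$$g\ge\tfrac12g(y_0)-2\|g-g_1\|_\infty>0.$$

Every point where $g$ is positive is within $\epsilon$ of some $S(B_z)$. ∎

### 4.4. One-shot teaching strategy

**Theorem 9 (One-shot teachability of recurrent learners).** For a recurrent learner and almost every $\theta^0$, there is a constant $C$ such that the following hold.

(a) For every $y\in V$, every $0<\epsilon\le\frac12$ and every integer

$$n\ge C\big(\|y\|+\log(1/\epsilon)\big),$$

some text $w$ of exactly $n$ tokens has $\|G(w)-y\|\le\epsilon$. One gradient step on $w$ ends within $\eta\epsilon$ of $\theta^0+\eta y$.

(b) Every $y$ has $L(y,\epsilon)\ge(\|y\|-\epsilon)/C$, and almost every $y\in V$ has

$$\liminf_{\epsilon\to0}\frac{L(y,\epsilon)}{\log(1/\epsilon)}\ge\frac{d}{\log q}.$$

*Proof.* (a) Take $R$ from Lemma 4. Lemmas 6 and 8 supply its hypothesis at accuracy $\epsilon/2$, with $\ell=O(\log(1/\epsilon))$.

(b) The first bound holds because scores are bounded. For the second, fix $\tau>0$. There are fewer than $q^{n+1}$ texts of length at most $n$. The points of $V$ within $q^{-(1+\tau)n/d}$ of their gradients thus have volume $O(q^{-\tau n})$. Apply the Borel–Cantelli lemma and let $\tau\to0$. ∎

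Since the length in (a) can be prescribed, the theorem also covers a loss averaged over tokens. Every target in $\theta^0+V$ within $\eta/(2C)$ of $\theta^0$ is then reached with error exponentially small in $n$. Some bound on the distance is necessary in that setting, because scores are bounded.

If reading starts at the state $0$, prefix the text by $o^j$. The contraction estimates behind (2) show that its gradient is $g_0+G(o^jw)+O(\lambda^j)$ for a fixed vector $g_0$. So (a) holds for $y\in g_0+V$.

Theorem 9 is an existence statement. At the price of one more logarithm, the text can be constructed.

**Proposition 10 (Rounding strategy).** Fix a recurrent learner satisfying (5) and a target $y\in V$. A text of length $O(\log^2(1/\epsilon))$ with $\|G(w)-y\|\le\epsilon$ can be found with $\operatorname{polylog}(1/\epsilon)$ gradient evaluations and arithmetic operations.

*Proof.* Put

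$$D_{kij}=D(i,0^k,j)=S(B_{i0^kj})-S(B_i)-S(B_j),\qquad \mathcal P_k=\operatorname{conv}\{\pm D_{kij}:i,j\in I\}.$$

The support function of $\mathcal P_k$ is $\Delta_\xi(0^k)$. By (5), $\mathcal P_0$ contains a ball about zero in $V$, and $c\mathcal P_k\subset\mathcal P_{k+1}\subset\kappa\mathcal P_k$.

Start with a vector of norm at most $R$. At stage $k$, write the remainder as a combination of the $D_{kij}$ with bounded coefficients, and round these to integers $m_{kij}$. The new remainder lies in $|I|^2\mathcal P_k\subset(|I|^2/c)\mathcal P_{k+1}$. So all $|m_{kij}|$ are at most a fixed integer $M$, and $O(\log(1/\epsilon))$ stages leave an error below $\epsilon/4$.

For each $(k,i,j)$, take $M+m_{kij}$ copies of $B_{i0^kj}$ and $M-m_{kij}$ copies of each of $B_i$ and $B_j$. Join all copies with runs of $o$ of length $\lceil C\log(1/\epsilon)\rceil$. By (2), the $S$-value of this text is within $\epsilon/4$ of $y_0+\sum m_{kij}D_{kij}$, where $y_0$ does not depend on the digits. Now apply the greedy construction of Lemma 4.

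Since $\mathcal P_k$ contains a ball of radius $c^{k+1}$, it is enough to know the $S$-values to accuracy $\epsilon^C$. By (2), gradients of texts of length $O(\log(1/\epsilon))$ provide this. ∎

### 4.5. Learners with bounded context

A finite-state learner has no interactions at small scales. Its teacher must rely on integer combinations of finitely many vectors. The zero mean of the score forces these combinations to be dense.

**Theorem 11 (One-shot teachability of finite-state learners).** Consider a finite-state learner whose automaton has $M$ transitions. For almost every $\theta^0$ and every $\tau>0$, there is $C$ such that

$$L(y,\epsilon)\le C\big(\|y\|+\epsilon^{-d-\tau}\big)\qquad(y\in V,\ 0<\epsilon\le1).$$

For almost every $y\in V$ we have $L(y,\epsilon)\ge\epsilon^{-d/M+o(1)}$. For the unigram softmax model, $L(y,\epsilon)=\epsilon^{-d+o(1)}$ for almost every $y$, so the exponent $d$ cannot be lowered in general.

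*Proof.* The gradient of $w$ is a linear function, also written $G$, of its vector $N(w)\in\mathbb Z^M$ of transition counts. A *loop* is a text that returns to the initial state. Let $\Lambda$ be the lattice generated by the count vectors of loops, with real span $\Lambda_{\mathbb R}$ and dual lattice $\Lambda^*$.

Each $\xi$ defines a functional $k_\xi=\xi\cdot G$ on $\Lambda_{\mathbb R}$. Every text extends to a loop with boundedly many tokens, so Lemma 3 shows that $\xi\mapsto k_\xi$ is injective on $V$. Write $\mathcal T_\theta$ for its image at the parameter $\theta$.

*Step 1: for almost every $\theta$,*

$$\operatorname{dist}(k,\mathcal T_\theta)\ge c\|k\|^{-d-\tau}\qquad(0\ne k\in\Lambda^*).\tag{11}$$

Let $W$ be a text sampled from the learner up to its first return, and put $g_k(\theta)=\mathbb E_\theta\,k(N(W))$. The return time has locally uniform exponential tails, so we may differentiate term by term. For $k=k_\xi\ne0$, held fixed during differentiation,

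$$g_k(\theta)=\partial_\xi1=0,\qquad \partial_\xi g_k(\theta)=\mathbb E_\theta\,k(N(W))^2>0.$$

Work in a compact cube on which $d$ is maximal. Countably many such cubes cover almost all parameters. On the cube $\mathcal T_\theta$ varies smoothly, and compactness gives $\|\nabla g_k(\theta)\|\ge c\|k\|$ for $k\in\mathcal T_\theta$.

Let $H$ be large and $\delta=H^{-d-\tau}$. Say that $k\in\Lambda^*$ *spoils* $\theta$ if $H\le\|k\|\le2H$ and $\operatorname{dist}(k,\mathcal T_\theta)\le\delta$. Since $g_k$ is linear in $k$, this implies $|g_k(\theta)|\le C\delta$ and $\|\nabla g_k(\theta)\|\ge cH$.

Divide the cube into subcubes of side about $1/H$. The vectors that spoil a point of one subcube lie within $O(1)$ of a fixed $d$-plane, so there are $O(H^d)$ of them. For each, $\|\nabla^2g_k\|\le CH$, so one partial derivative has modulus at least $cH$ throughout the subcube. Each vector therefore spoils a fraction $O(\delta)$ of it.

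The spoiled set thus has measure $O(H^{-\tau})$. Borel–Cantelli along powers of two proves (11) for large $k$. No nonzero $k$ can then lie in $\mathcal T_\theta$, since its multiples would too. Reducing $c$ covers the remaining finitely many $k$.

*Step 2: finding a lattice point.* Khinchin's flatness theorem [14] says that a convex body with no lattice point has width at most $w_0$ along some nonzero dual lattice vector, where $w_0$ depends only on the rank. The body

$$\mathcal K=\{N\in\Lambda_{\mathbb R}:\ \|N\|\le R,\ \|G(N)\|\le\epsilon\}$$

has width $2\min_{\xi\in V}(R\|k-k_\xi\|+\epsilon\|\xi\|)$ along $k$. If this is at most $w_0$ and $R\ge1$, then $\|k\|\le C/\epsilon$ and $\operatorname{dist}(k,\mathcal T_{\theta^0})\le w_0/R$. This contradicts (11) when $R$ is a large multiple of $\epsilon^{-d-\tau}$. For that $R$, every translate of $\mathcal K$ meets $\Lambda$. Hence some $N\in\Lambda$ has $\|G(N)-y\|\le\epsilon$ and lies within $R$ of any prescribed real solution $N^0$ of $G(N^0)=y$.

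*Step 3: realizing it by a text.* For nonzero $\xi\in V$, the variable $\xi\cdot G(W)$ has mean zero and positive variance, so it is positive for some loop. By compactness, finitely many loops $w_i$ have gradients that positively span $V$. Add loops until their count vectors generate $\Lambda$. There are then $\pi_i\ge1$ with $\sum_i\pi_iG(w_i)=0$.

Write $y=\sum_it_iG(w_i)$ with $|t_i|\le C\|y\|$, and take $N^0=\sum_i(t_i+R'\pi_i)N(w_i)$. The lattice vector

$$N-\sum_i\lfloor t_i+R'\pi_i\rfloor N(w_i)$$

has norm $O(R)$. It is therefore an integer combination of the $N(w_i)$ with coefficients $O(R)$. If $R'$ is a large multiple of $R+\|y\|$, then $N$ is a nonnegative integer combination with coefficients $O(R')$. Concatenating these loops proves the upper bound.

*Step 4: lower bounds.* Texts of length at most $n$ have at most $(n+1)^M$ gradients. Their neighborhoods of radius $n^{-(M+\tau)/d}$ have total volume $O(n^{-\tau})$. Borel–Cantelli along powers of two gives the general lower bound.

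For the unigram model with probability vector $p$, we have $G(w)=N(w)-|w|p$. A bounded set contains only $O(n)$ such vectors with $|w|\le n$. The same argument applies with $1$ in place of $M$. ∎

For a realistic context window $M$ is very large, so the separation between Theorems 9 and 11 is asymptotic.

### 4.6. Learner architectures

**Proposition 12.** The network $F_a(h)=\tanh(Wh+e_a)$, with $f(h)=h$ and $\|W\|<1$, is a recurrent learner for every width and vocabulary size.

*Proof.* Property (A1) holds with $K=[-1,1]^m$. If $W$ is invertible, the inverse function theorem gives (A2) with $j=0$. For (A3), take distinct embeddings and let $W$ be a small positive multiple of the identity. The maps $F_a$ are then injective with disjoint images of $K$, so the state determines the context. ∎

Next consider a stack of any depth. The input $x_t$ of each layer is an analytic function of the weights, the current embedding and the current states of the lower layers. A layer is either a buffer of its last few inputs or a gated recurrence

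$$h_t=g(x_t)\odot h_{t-1}+k(x_t),\qquad 0<g<1,$$

with $g,k$ analytic in the input and weights. Buffers implement short convolutions and sliding-window attention. These are the layer types of Mamba [15] and Griffin [16].

**Proposition 13.** Every such stack satisfies (A1) and (A2) for all weights. It satisfies (A3) if the weights can be set so that the features determine a coordinate obeying $h_t=\tau h_{t-1}+k_{w_t}$, with fixed distinct numbers $k_a$ and arbitrarily small $\tau>0$.

*Proof.* Build an invariant box layer by layer. On a compact set of inputs, a gated layer preserves $|h|\le\max|k|/(1-\max g)$, and a buffer preserves a product of boxes containing its inputs and zero. The Jacobian is bounded and block triangular. Its diagonal blocks are uniform contractions or fixed nilpotent shifts. Products of such matrices tend to zero uniformly, which gives (A1).

During a sufficiently long run of $o$, a fixed number of earlier states can be recovered analytically, starting from the lowest layer. A gated layer is run backwards by dividing by $g$. The earlier contents of a buffer are recomputed from the layers below. This gives (A2).

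For small $\tau$, the maps $h\mapsto\tau h+k_a$ are injective and have disjoint images of an invariant interval. This gives (A3). ∎

## 5. Conclusion

One example and one iteration suffice to teach a nonlinear language model, even when the teacher can only choose tokens. The reachable targets are, to any accuracy, those of a teacher who may combine gradients with real weights. The optimal length is logarithmic in the inverse error for the recurrent learners of Definition 1, and polynomial for finite-state learners.

The teacher is assumed to know the initial weights exactly, and the learner takes a plain gradient step in exact arithmetic. The texts need not resemble natural language, and our constants are not explicit. The leading constant in Theorem 9 remains open. So do the cases of recurrent learners with tied input and output embeddings, and of softmax attention over an unbounded context.
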